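# A Constant Lower Bound on the Worst-Case Recovery Rate of TranSync under Biased Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

TranSync (Huang, Liang, Bajaj and Huang, 2017) solves 1D translation synchronization by truncated least squares with a geometrically decaying threshold. On a clique with outlier errors uniform on $[-a,b]$, it was stated to tolerate an inlier probability of order $1/\sqrt{\log n}$, and a rate near $n^{-1/2}$ was suggested. We show that no sub-constant rate holds for all choices of measurement directions. Let $b>15a$, and let the inlier noise level be $\sigma\in(0,a)$. For every inlier probability below a positive constant, we orient the clique so that, with high probability, every iterate has $L^\infty$ error at least $b/24$. This holds for all decay factors simultaneously, for up to $n^{1/20}$ iterations, and for thresholds down to any fixed level above $\sigma$. For the standard orientation $i<j$, we show that the published error bound already fails when $b>2a$ and $\sigma\le a/6$.

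## 1 Introduction

We study how few correct measurements truncated least squares can work with when the incorrect ones are biased. There are $n$ unknown coordinates $x^{gt}_i\in\mathbb R$. Each pair of nodes is measured once, in one direction, so the set $\mathcal E$ of measured ordered pairs is an orientation of the clique. In the biased noise model of [1], for $(i,j)\in\mathcal E$,

$$t_{ij}=x_i^{gt}-x_j^{gt}+e_{ij},\qquad e_{ij}\sim\begin{cases}U[-\sigma,\sigma]&\text{with probability }p,\\ U[-a,b]&\text{with probability }1-p,\end{cases}\tag{1}$$

independently over the pairs.

Least absolute deviations needs a constant $p$ in this model. The main probabilistic result of [1] says that TranSync does better. According to [1, Theorem 3.2], if $p$ exceeds a constant multiple of $1/\sqrt{\log n}$, then with high probability

$$\|\mathbf x^{(k)}-\mathbf x^{gt}\|_\infty\le(1-p/2)^k(b-a)\quad\text{as long as}\quad(1-p/2)^k\ge\frac{2\sigma}{a+b}.\tag{2}$$

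No orientation is specified. On the basis of a sample-splitting argument, the authors suggest that the required $p$ could be reduced to $n^{-1/2}$, up to logarithmic factors.

We prove two negative results. The first disproves (2) for the orientation $i<j$, when $b>2a$ and $\sigma\le a/6$. It concerns intermediate iterates, so it leaves open that TranSync recovers later, or that a slower decay repairs the guarantee.

Our main result excludes both repairs for a specially chosen orientation, when $b>15a$ and $\sigma<a$. A single instance defeats every decay factor, for runs of at most $n^{1/20}$ iterations that stop at a fixed threshold above $\sigma$. In this range, the worst-case recovery rate of TranSync has the same constant order as that of least absolute deviations.

### 1.1 Related Work

The closest work is [1]. Besides (2), it gives a deterministic guarantee, which on the clique allows a $1/6$ fraction of outliers per node. Our results do not conflict with that guarantee. Later work on robust synchronization treats random outliers by spectral and subgradient methods [2, 3], and adversarial outliers by cycle consistency and Tukey depth [4, 5].

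Several failures of related methods are known. Maunu and Lerman [5] exhibit spurious fixed points of $L^1$ rotation averaging. Shi, Li and Lerman [6] give failure cases of least squares methods for permutation synchronization. Aravkin, Burke and He [7] construct counterexamples for reweighted least squares in sparse recovery. In our setting the errors are independent and identically distributed, every pair is observed, and only the directions are chosen. We know of no earlier lower bound for TranSync in model (1).

TranSync is a form of graduated non-convexity [8, 9]. We borrow from Blake and Zisserman [8] the picture of truncated quadratics as breakable springs with hysteresis. The scalar maps in our analysis are mean shift maps [10]. The loss of a group that falls out of range is familiar from bounded confidence dynamics [11].

### 1.2 Notation

The algorithm commutes with adding $\mathbf x^{gt}$ and with scaling. From Section 2.2 on, we therefore take $\mathbf x^{gt}=\mathbf 0$ and $a=1$, except in the theorems and their discussion. We put $e_{ji}=-e_{ij}$ and

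$$\operatorname{err}(\mathbf x)=\min_{t\in\mathbb R}\|\mathbf x-\mathbf x^{gt}-t\mathbf 1\|_\infty .$$

A prime marks a quantity after one iteration, and $z_{ij}=x_i-x_j$. "W.h.p." means with probability tending to one as $n\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the parameters fixed at the start of the theorem being proved.

## 2 Algorithm and Construction

### 2.1 TranSync

The initial iterate $\mathbf x^{(0)}$ is the least squares solution, and $\delta_0$ is its largest absolute residual. Given a decay factor $c\in(0,1)$, put $\delta_k=c^k\delta_0$ and

$$\mathbf x^{(k+1)}\in\operatorname*{argmin}_{\mathbf x}\sum_{(i,j)\in\mathcal E}\mathbf 1\{|t_{ij}-x^{(k)}_i+x^{(k)}_j|<\delta_k\}\,(t_{ij}-x_i+x_j)^2 .$$

We assume that these problems are solved exactly. The algorithm stops if the retained graph is disconnected, if an iteration limit is reached, or if $\delta_k<\delta_{\min}$. The last rule is the one used in the synthetic experiments of [1], where $\delta_{\min}>\sigma$.

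### 2.2 The Hard Orientation

Let $b>15$, and put

$$\lambda=b/15>1,\qquad \kappa=1/\lambda,\qquad \omega=(1+\kappa)/2,\qquad \mu=(b-1)/2 .$$

Choose small constants $m_C\ll m\ll1$. Split the nodes into four blocks, with $|B|=\lfloor mn\rfloor$, $|C|=\lfloor m_Cn\rfloor$, $|V|=\lceil n^{0.9}\rceil$, and all other nodes in $A$. Orient each pair independently, as $(i,j)$ with probability $\omega_{ij}=1-\omega_{ji}$:

| Blocks of $(i,j)$ | $\omega_{ij}$ |
|---|---|
| same block | $1/2$ |
| $(B,A)$ or $(C,B)$ | $\omega$ |
| $(C,A)$ | $1-m$ |
| $(V,A)$, $(V,B)$ or $(V,C)$ | $1$ |

Two quantities govern this instance:

$$s=s(\delta)=\sqrt{\delta^2+\lambda^2-1}-\lambda,\qquad \hat\delta=(4\lambda+5)/3 .$$

Here is the idea. At a threshold $1<\delta<b/2$, outliers on edges $(i,j)$ push $x_i-x_j$ up to $\delta-1$. They exert no mean force on $[\delta-1,b-\delta]$. Inliers pull nodes together, but only within distance $\delta+\sigma$ and only at speed $O(p)$. The block $V$ therefore rests at distance $\delta-1$ above the other blocks, with a slack of $1+\sigma$ before it loses its inliers.

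If the threshold falls quickly, $V$ is left behind. If it falls slowly, $B$ settles at height $s$ above $A$, and $C$ at height $2s$. When $\delta$ reaches $\hat\delta$, we have $2s=\delta+1$, and the few reversed edges between $A$ and $C$ become active. They pull $C$ down to $\delta-1$, however slowly the threshold is moving. This drop of $2$ exceeds the slack, so $V$ is left behind again.

## 3 Analysis of TranSync

We treat the standard orientation in Section 3.1 and the hard orientation in Section 3.2.

### 3.1 The Standard Orientation

**Theorem 1.** *Fix $0<\sigma<a<\delta_-<\delta_+<b$, and let $\mathcal E=\{(i,j):i<j\}$. There is $\xi>0$ such that the following holds w.h.p. whenever $p\le\xi$ and $1-c\le\xi$. Any run that continues until its threshold is below $\delta_-$ has an iterate with*

$$\delta_k\in[\delta_-,\delta_+]\qquad\text{and}\qquad\operatorname{err}(\mathbf x^{(k)})\ge(b-\delta_+)/2 .$$

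*Moreover, $b-o(1)\le\delta_0\le3b$.*

*Proof:* See Appendix A. □

To compare this with (2), let $b>2a$, $\sigma\le a/6$ and $p\to0$, and take the matching decay factor $c=1-p/2$. The iterate in Theorem 1 has $c^k\ge a/(3b)\ge2\sigma/(a+b)$. So (2) would bound its error by $(1+o(1))(b-a)\delta_+/b$. For $\delta_+$ close to $a$, this is less than $(b-\delta_+)/2$. Hence (2) is false.

**Remark 3.1.** The argument in [1] keeps the iterates near a segment through $\mathbf x^{gt}$ in the direction $\mathbf 1$. However, the mean error of $x_i^{(0)}$ is proportional to the out-degree of $i$ minus its in-degree. For an unbalanced orientation, this is far from constant in $i$.

### 3.2 A Lower Bound for Every Decay Factor

**Theorem 2.** *Fix $0<\sigma<a$, $b>15a$ and $\delta_{\min}>\sigma$. There is $p_0>0$ with the following property. For every $p=p(n)\le p_0$ there are orientations of the cliques $\mathcal K_n$ such that, w.h.p. and simultaneously for all $c\in(0,1)$, every iterate that TranSync produces with $k\le n^{1/20}$ satisfies*

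$$\operatorname{err}(\mathbf x^{(k)})\ge b/24 .$$

*Proof:* See Appendix C. □

The main difficulty is that the same data are reused for polynomially many steps, and the trajectory passes through an instability. We therefore use a description of one step that holds for all inputs at once, at the price of discarding a few nodes.

For $q\in[0,1]$, let $f_q=q\mathbf 1_{[-1,b]}+(1-q)\mathbf 1_{[-b,1]}$. Define

$$T_q(z,z')=\int_{z-\delta}^{z+\delta}(t-z')f_q(t)\,dt,\qquad I(z,z')=\frac{p(1+b)}{2\sigma(1-p)}\int_{-\sigma}^{\sigma}\mathbf 1\{|t-z|<\delta\}(t-z')\,dt .$$

Up to the factor $(1-p)/(1+b)$, these are the expected contributions of outliers and inliers to the normal equations.

Given $\mathbf x$ and a set $R$ of nodes, the *height* $y_i$ is $x_i$ minus the mean of $\mathbf x$ on $A\cap R$. Call $(\mathbf x,R)$ *admissible* if

- $|y_i|\le\delta_{\min}/4$ on $A\cap R$,
- $y_i\in[-b,b]$ on $B\cap R$, and
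- $y_i\in[-1,b]$ on $(C\cup V)\cap R$.

Lowering $\delta_{\min}$ only extends a run, so we assume $\delta_{\min}<1$.

**Lemma 3.1.** *Let $\varepsilon=n^{-0.06}$ and $m,m_C,p\le1/10$. W.h.p. over the random orientation and the errors, the following holds for all $\delta\in[\delta_{\min},3b]$ and all admissible $(\mathbf x,R)$ with $|R|\ge n-n^{0.79}$. If $\mathbf x'$ results from one step at threshold $\delta$, then there is $R'\subseteq R$ with $|R\setminus R'|\le n^{0.73}$ such that $\mathbf x'$ has diameter $O(1)$ on $R'$, and*

$$\frac1n\sum_{j\in R'}\big[T_{\omega_{ij}}(z_{ij},z'_{ij})+I(z_{ij},z'_{ij})\big]=O(\varepsilon)\qquad\text{for all }i\in R'.\tag{3}$$

*Proof:* See Appendix B. □

## 4 Conclusions and Future Work

Under biased noise, the directions of the measurements can decide whether TranSync succeeds. In the range of Theorem 2, no choice of decay factor gives a sub-constant recovery rate for all orientations.

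Several questions remain. Our $p_0$ is small and not explicit, and the proof exhibits only about $n^{0.9}$ misplaced nodes. For the orientation $i<j$, we disprove (2) but do not prove that the final output is wrong. We make no claim about balanced orientations, non-geometric schedules, or other estimators.

## References

[1] X. Huang, Z. Liang, C. Bajaj and Q. Huang. Translation synchronization via truncated least squares. NIPS, 2017.

[2] A. d'Aspremont, M. Cucuringu and H. Tyagi. Ranking and synchronization from pairwise measurements via SVD. arXiv:1906.02746.

[3] H. Liu, X. Li and A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136.

[4] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[5] T. Maunu and G. Lerman. Depth descent synchronization in SO(D). arXiv:2002.05299.

[6] Y. Shi, S. Li and G. Lerman. Robust multi-object matching via iterative reweighting of the graph connection Laplacian. arXiv:2006.06658.

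[7] A. Aravkin, J. Burke and D. He. IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095.

[8] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[9] H. Yang, P. Antonante, V. Tzoumas and L. Carlone. Graduated non-convexity for robust spatial perception. arXiv:1909.08605.

[10] Y. Cheng. Mean shift, mode seeking, and clustering. IEEE TPAMI 17(8), 1995.

[11] R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. JASSS 5(3), 2002.

## A Proof of Theorem 1

We begin with facts used in both theorems. In both settings the $e_{ij}$, $i<j$, are independent, bounded by $b$, and have bounded densities.

For one step, write $r_{ij}=e_{ij}-z_{ij}$, $\chi_{ij}=\mathbf 1\{|r_{ij}|<\delta\}$ and $\Delta=\mathbf x'-\mathbf x$. Since least squares is an orthogonal projection,

$$\sum_j\chi_{ij}r'_{ij}=0\ \text{ for all }i,\qquad \sum_{i<j}\chi_{ij}r_{ij}^2=\sum_{i<j}\chi_{ij}(r'_{ij})^2+\sum_{i<j}\chi_{ij}(\Delta_i-\Delta_j)^2.\tag{4}$$

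Up to a shift, $x_i^{(0)}=\frac1n\sum_je_{ij}$. Thus $\delta_0\le3b$, and w.h.p. every $x^{(0)}_i$ is within $o(1)$ of its mean.

Let $h(t)=(\delta^2-t^2)_+$. We have $T_q(z,z')=g_q(z)-w_q(z)(z'-z)$, where

$$w_q(z)=\int_{z-\delta}^{z+\delta}f_q,\qquad g(z):=g_1(z)=\frac{h(z+1)-h(z-b)}2,\qquad g_q(z)=qg(z)-(1-q)g(-z).$$

**Lemma A.1.** *W.h.p., for all $\mathbf x\in[-b,b]^n$, $\delta\in[0,3b]$, $\mathbf u,\mathbf v\in[-1,1]^n$ and $l\in\{0,1\}$,*

$$\Big|\sum_{i\ne j}u_iv_j\big(\chi_{ij}e_{ij}^l-\mathbb E[\chi_{ij}e_{ij}^l]\big)\Big|\le n^{3/2}\log n,$$

*where expectations are taken with $(\mathbf x,\delta)$ held fixed.*

*Proof:* By bilinearity we may take $\mathbf u,\mathbf v$ to be sign vectors. Restrict $(\mathbf x,\delta)$ to a grid of mesh $1/n$, leaving $e^{O(n\log n)}$ choices. For each, Hoeffding's inequality bounds the probability of a deviation $\frac12n^{3/2}\log n$ by $e^{-\Omega(n\log^2n)}$.

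Rounding to the grid changes $\chi_{ij}$ only if $\big||r_{ij}|-\delta\big|\le3/n$ at the grid point. The number of such pairs has mean $O(n)$. By the same union bound, it is $O(n^{3/2}\sqrt{\log n})$ at all grid points. Rounding changes the sum of expectations by $O(n)$. □

*Proof of Theorem 1:* W.h.p. $x^{(0)}_i-x^{(0)}_{i+1}=o(1)$ for all $i$, and some $e_{i,i+1}$ is $b-o(1)$. So $\delta_0\ge b-o(1)$.

Suppose all iterates with $\delta_k\in[\delta_-,\delta_+]$ have diameter less than $b-\delta_+$. There are $\Omega(1/\xi)$ of them. By (4), the energy $\sum_{i<j}\min(r_{ij}^2,\delta_k^2)=O(n^2)$ decreases at each step by at least $\sum_{i<j}\chi_{ij}(\Delta_i-\Delta_j)^2$. At one of these steps, that sum is therefore $O(\xi n^2)$. The normal equations and Cauchy–Schwarz give

$$\sum_{i<j}\frac{j-i}n\chi_{ij}r_{ij}=\sum_{i<j}\frac{j-i}n\chi_{ij}(\Delta_i-\Delta_j)=O(\sqrt\xi\,n^2).$$

The left side equals $\sum_{i\neq j}\frac jn\chi_{ij}(e_{ij}-x_i+x_j)$. By Lemma A.1, it is

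$$\frac{1-p}{1+b}\sum_{i<j}\frac{j-i}n\,g(z_{ij})+O(pn^2)+o(n^2).$$

Every $g(z_{ij})$ is nonnegative, since $z_{ij}\le b-\delta$. Some interval of length $(\delta_--1)/2$ contains $\Omega(n)$ coordinates. Pairs among these have $g(z_{ij})=\Omega(1)$, and their weights $(j-i)/n$ sum to $\Omega(n^2)$. This is a contradiction for small $\xi$. □

## B Proof of Lemma 3.1

Assume the event of Lemma A.1. Shift $\mathbf x$ so that $x_i=y_i$, and shift $\mathbf x'$ so that $0$ is a median of $\Delta$ on $A\cap R$. We apply Lemma A.1 only to vectors supported on $R$, so the other coordinates of $\mathbf x$ do not matter. Admissibility gives

$$w_{\omega_{ij}}(z_{ij})=\Omega(1)\qquad(i\in R,\ j\in A\cap R).\tag{5}$$

**Large steps.** Let $L=n^{0.14}$, and let $\bar\Delta$ be $\Delta$ clipped to $[-L,L]$. By (4) and Lemma A.1,

$$\sum_{i,j\in R}\mathbb E[\chi_{ij}](\bar\Delta_i-\bar\Delta_j)^2=O(n^2+L^2n^{3/2}\log n)=O(n^2).$$

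For each $i$, at least half of the $j\in A\cap R$ have $\bar\Delta_i\bar\Delta_j\le0$. So (5) yields $\sum_{i\in R}\bar\Delta_i^2=O(n)$. Hence $R_1=\{i\in R:|\Delta_i|\le L\}$ omits $O(n^{0.72})$ nodes of $R$.

**Discarded nodes.** Let $Z$ be the complement of $R_1$, so $|Z|=O(n^{0.79})$. Compare the minimizer $\mathbf x'$ with the vector equal to $\mathbf x'$ on $R_1$ and to $\mathbf x$ on $Z$. Only edges meeting $Z$ change, so

$$\sum_{i\in R_1,\,j\in Z}\chi_{ij}(r'_{ij})^2\le|Z|^2\delta^2+|Z|\sum_{i\in R_1}(\delta+|\Delta_i|)^2=O(n|Z|).$$

By Cauchy–Schwarz, $\sum_{i\in R_1}\big(\sum_{j\in Z}\chi_{ij}r'_{ij}\big)^2=O(n|Z|^2)$. The inner sum thus exceeds $\varepsilon n$ in absolute value for only $O(n^{0.70})$ nodes $i$.

**Fluctuations.** On $R_1$ we have $x_i'=O(L)$. Apply Lemma A.1 to the three terms of $\chi_{ij}(e_{ij}-x_i'+x_j')$, with signs chosen for each $i$. This gives

$$\sum_{i\in R_1}\Big|\sum_{j\in R_1}\Big(\chi_{ij}r'_{ij}-\frac{1-p}{1+b}\,[T_{\omega_{ij}}+I](z_{ij},z'_{ij})\Big)\Big|=O(Ln^{3/2}\log n).$$

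Only $O(n^{0.70}\log n)$ of the outer summands exceed $\varepsilon n$.

Remove these two exceptional sets from $R_1$ to obtain $R'$. The normal equations give (3) with the sum taken over $R_1$. Restricting the sum to $R'$ changes its normalized value by $O(Ln^{-0.3}\log n)=o(\varepsilon)$.

Finally, (3) has the form $\sum_{j\in R'}W_{ij}z'_{ij}=O(n)$, where $W_{ij}\ge0$, and $W_{ij}=\Omega(1)$ for $j\in A$. Apply it to the largest and smallest coordinates of $\mathbf x'$ on $R'$. Both are within $O(1)$ of the mean on $A\cap R'$. □

## C Proof of Theorem 2

Choose positive constants in the order

$$1\gg\theta\gg\eta\gg\rho\gg\xi_1\gg m\gg\xi_2\gg m_C\gg\xi_3\gg p_0,$$

each sufficiently small in terms of $b,\sigma,\delta_{\min}$ and its predecessors. Then let $n$ be large.

W.h.p. the initial heights on $A,B,C,V$ are $0,\kappa\mu,\mu,\mu$, respectively, up to $O(m)$. The edges inside $A$ give $\delta_0\ge b-o(1)$. We assume these facts and the event of Lemma 3.1. By averaging, they also hold w.h.p. for some fixed sequence of orientations. The rest of the proof is deterministic and covers all $c$.

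Start with $R$ equal to all nodes, and apply Lemma 3.1 at each step. Admissibility is checked inductively below. At most $n^{0.78}$ nodes are ever discarded, so most of each block survives. Block names now refer to surviving nodes. Discarding changes each average that we use by $O(\varepsilon)$, which we absorb into the error terms.

### C.1 The Forces

For $\delta\ge1$ we have $s^2+2\lambda s=\delta^2-1$. It follows that $\max(0,\delta-\lambda)\le s\le\delta-1$, and that $2s-\delta-1$ has the sign of $\delta-\hat\delta$. Also $3<\hat\delta<3\lambda$ and $3\hat\delta+2<b$.

Define $H(y)=g_\omega(y-s)-g(-y)$. This will be the force of order $m$ on $C$.

**Lemma C.1.** *Let $1\le\delta\le0.45b$. Then $g_\omega(z)$ has the sign of $s-z$ for $|z|<\delta+1$. Moreover:*

1. *$H(y)<0$ for $2s<y<s+\delta+1$.*
2. *$H(y)>0$ for $\delta+1\le y<2s$.*
3. *If $\delta=6\lambda=0.4b$, then $H>0$ on $[\delta-1,\delta+1]$.*
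4. *If $\delta<\hat\delta$, then $H<0$ on $(\delta-1,s+\delta+1)$. If $\delta=\hat\delta$, then $H<0$ on $(\delta-1,\delta+1)$.*

*Proof:* For $|z|<\delta+1$ we have $2g_\omega(z)=\omega h(z+1)-(1-\omega)h(z-1)$. When $|z|\le\delta-1$, this equals $\kappa(s-z)(s+z+2\lambda)$, whose last factor is positive. Otherwise exactly one of the two terms is nonzero. This proves the sign claim.

For $y\ge0$ we have $g(-y)=h(y-1)/2$, which gives parts 1 and 2. If also $|y-s|\le\delta-1$, then

$$2H(y)=(2s-y)(\kappa y+2)-h(y-1).$$

In part 3, this is at least $(4\lambda-1)(8-\kappa)-4(6\lambda-1)=8\lambda-8+\kappa>0$.

For part 4, by part 1 it suffices to treat $\delta-1<y\le2s$ with $y<\delta+1$. There $h(y-1)=(\delta+1-y)(\delta-1+y)$. If $\delta\ge3$, use $2s-y\le\delta+1-y$ and $\kappa y+2<\delta-1+y$. If $\delta<3$, put $d=\delta-1$. Then

$$-2H(y)\ge(d+2-y)(d+y)-(2d-y)(y+2)=(2-d)(2y-d)>0.\qquad\square$$

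We also need two exact inequalities. Since

$$T_1(z,z')+2\delta(z'-z)=\int_{(z-\delta,z+\delta)\setminus[-1,b]}(z'-t)\,dt,$$

we have

$$T_1(z,z')\ge-2\delta(z'-z)\quad\text{if }z+\delta\le b\text{ and }z'\ge-1,\tag{6}$$

$$T_1(z,z')\le-2\delta(z'-z)\quad\text{if }z-\delta\ge-1\text{ and }z'\le b.\tag{7}$$

### C.2 The Blocks A and B

Let $M_q(z)=z+g_q(z)/w_q(z)$. This is the mean of the density proportional to $f_q$ on $(z-\delta,z+\delta)$. It is nondecreasing in $z$, and uniformly Lipschitz on the admissible ranges.

Let $D$ be the diameter of $\mathbf x$ on $A$. In (3), the inliers and the nodes outside $A$ contribute $O(m)$. The new heights average to zero on $A$, so (5) gives

$$y_i'=M_q(y_i)+O(D+m),\tag{8}$$

with $q=1/2$ on $A$, $q=\omega$ on $B$, and $q=1$ on $C\cup V$.

For all thresholds, $g_\omega(-b)$ and $g(-1)$ are positive, while $g_\omega(b)$ and $g(b)$ are negative. By (8), monotonicity and compactness, admissibility persists as long as $D=O(\theta)$.

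**Lemma C.2.** *As long as all thresholds used are at least $1$, we have $D=O(m)$.*

*Proof:* For $\delta\ge1$ and $0\le z\le1$,

$$4g_{1/2}(z)\le h(z+1)-h(z-1)=-\min\{4z,\ \delta^2-(1-z)^2\}\le-z.$$

So the odd function $M_{1/2}$ satisfies $0\le M_{1/2}(z)\le\tau z$ on $[0,1]$, where $\tau=1-\frac1{4(b+1)}$.

For $i,j\in A$, (8) gives $z'_{ij}=O(D+m)$, and $w_{1/2}(z_{ij})=w_{1/2}(0)+O(D)$. Hence (3) becomes

$$y_i'=\operatorname{avg}_{j\in A}M_{1/2}(z_{ij})+O(D^2+m).$$

Each term of the average lies between $\tau(\min_Ay-y_j)$ and $\tau(\max_Ay-y_j)$. Therefore $D'\le\tau D+O(D^2+m)$, and the claim follows by induction. □

**Barriers.** Let $u(\delta)$ be continuous on a compact interval of thresholds at least $1$, with $g_q(u(\delta))<0$. By (8) and compactness, $y_i\le u(\delta)$ implies $y_i'\le u(\delta)-\zeta+O(m)$ for some $\zeta>0$ depending on $u$. The bound $y_i\le u(\delta_k)$ therefore propagates if $m$ and $1-c$ are small enough in terms of $u$.

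Lower barriers, with $g_q>0$, work in the same way. A lower barrier that decreases as $\delta$ decreases needs no condition on $c$. Since $g(\min(\mu,\delta-1)-\theta)>0$, for every $c$ we obtain

$$y_i^{(k)},\,y_i^{(k+1)}\ge\min(\mu,\delta_k-1)-\theta\qquad(i\in C\cup V,\ \delta_k\ge1).\tag{9}$$

**Lemma C.3.** *If $1-c\le\xi_1$, then $|y_i-s|\le\rho$ for all $i\in B$ while $1\le\delta\le0.44b$.*

*Proof:* For $\delta\ge0.45b$, use the lower barrier $0$ and the upper barrier $\min(\delta,b)$. They are valid because $g_\omega(0)=\kappa g(0)>0$, because $g_\omega(b)<0$, and because $g(\delta)\le0<g(-\delta)$. As $\delta$ decreases to $0.44b$, move them continuously to $s-\rho$ and $s+\rho$, keeping them on their own sides of $s$. From then on use $s\pm\rho$. Lemma C.1 gives the required signs. □

### C.3 The Fall of C

**Lemma C.4.** *If $1-c\le\xi_2$, then every $i\in C$ satisfies the following.*

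1. *$y_i\ge\delta+1$ while $\hat\delta+\eta\le\delta\le\hat\delta+2\eta$.*
2. *$y_i\le\hat\delta+1+\theta$ while $|\delta-\hat\delta|\le2\eta$.*
3. *$y_i\le\delta-1+\theta$ while $1\le\delta\le\hat\delta-2\eta$.*
4. *While $|\delta-\hat\delta|\le2\eta$, it spends at most $N_\theta/m$ iterations in $J=(\hat\delta-1+\theta,\ \hat\delta+1-\theta)$, where $N_\theta$ depends only on $\theta$ and the fixed parameters.*

*Proof:* Let $1\le\delta\le0.43b$, and write $y=y_i$ and $d=y_i'-y_i$. By (8), the nodes of $A\cup B$ move by $O(\rho)$. Since $T_{1-m}=(1-m)T_1+mT_0$, equation (3) reads

$$(1-O(m))\operatorname{avg}_{j\in A}T_1(z_{ij},z'_{ij})=-m\big[H(y)+O(|d|+\rho)\big].$$

Let $\zeta>0$ depend only on $\theta$, $\eta$ and the fixed parameters. Applying (7) and (6), whose conditions on $z'$ follow from (8), gives two rules:

- If $\delta-1+\zeta\le y\le0.9b$ and $H(y)\le-\zeta$, then $d\le-\Omega(\zeta m)$.
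- If $0\le y\le b-\delta-\zeta$ and $H(y)\ge\zeta$, then $d\ge\Omega(\zeta m)$.

Consequently, a continuous curve $u(\delta)\in(\delta-1,0.9b)$ with $H(u(\delta))<0$, chosen in terms of $\theta$ and $\eta$, is an upper barrier. Indeed, for small $\zeta$, nodes within $\zeta$ of the curve descend by $\Omega(\zeta m)$. This exceeds the motion of the curve because $\xi_2\ll m$. Nodes further below land at height at most $M_1(u-\zeta)+O(m)\le u-\zeta+O(m)$. Likewise, a curve in $(0,b-\delta)$ on which $H>0$ is a lower barrier.

For part 1, start from (9) at $\delta=6\lambda$. Raise the barrier linearly from $\delta-1-\theta$ to $\delta+1$ as $\delta$ decreases to $6\lambda-\theta$. This is allowed by Lemma C.1(3) and continuity. By Lemma C.1(2), the barrier can stay at $\delta+1$ until $\delta=\hat\delta+\eta$.

For parts 2 and 3, first use the barrier $\max(\mu,b-\delta)+\theta$, on which $g<0$, down to $\delta=0.43b$. There it lies below $2s$. By Lemma C.1(1), we may continue with $2s+\theta/2$ down to $\hat\delta-\eta$. By Lemma C.1(4), we may then lower the barrier to $\delta-1+\theta$ by the time $\delta=\hat\delta-2\eta$, and keep it there.

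For part 4, Lemma C.1(4) and $\eta\ll\theta$ give $H\le-\zeta$ on the closure of $J$, with $\zeta$ depending on $\theta$ but not on $\eta$. A node in $J$ descends by $\Omega(\zeta m)$ at each step. It cannot return, because the lower endpoint of $J$ is an upper barrier. □

### C.4 Small Thresholds

Define a set $S$ and an error level $\nu$ according to the decay factor:

| Decay | $S$ | $\nu$ |
|---|---|---|
| $1-c>\xi_1$ | $A$ | $m$ |
| $\xi_2<1-c\le\xi_1$ | $A\cup B$ | $m_C$ |
| $1-c\le\xi_2$ | $A\cup B\cup C$ | $\varepsilon$ |

Restricting the sum in (3) to $S$ costs $O(\nu)$. The number $K$ of iterations is at most $n^{1/20}$, and is also $O(1/(1-c))$. So $K\nu\ll\theta$ in all three cases.

Let $v_i$ be $x_i$ minus the mean of $\mathbf x$ on $S$. Then $v_i=y_i+O(m)$.

**Lemma C.5.** *Every iterate with $\delta_k<1$ has diameter at most $4\theta$ on $S$.*

*Proof:* At the first such iterate, the diameter is at most $3\theta$. For $S=A$ this is Lemma C.2. Otherwise the preceding threshold is $1+O(\xi_1)$, and we also apply the barriers above to that step, using $s(1)=0$.

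Now suppose $\delta<1$ and the diameter is at most $4\theta$. Since $M_q(0)=0$, (8) gives $z'_{ij}=O(\theta)$ on $S$. Let $i$ maximize $x_i'$ on $S$. For $j\in S$, write $z=z_{ij}$ and $z'=z'_{ij}\ge0$. Since $|z|\le\delta-\sigma$, we have $I(z,z')\le0$. Also, with $q=\omega_{ij}$,

$$T_q(z,z')+2\delta(z'-z)=\int_{z-\delta}^{z+\delta}(1-f_q(t))(z'-t)\,dt .$$

The integrand vanishes on $[-1,1]$ and is nonpositive for $t>1$. The part of the window below $-1$ has length $(\delta-1-z)_+\le\max_Sv-v_i$. If this part is nonempty, then $\delta\ge1-4\theta$, and the integrand there is at most $1+O(\theta)\le2\delta$. So the integral is at most $2\delta(\max_Sv-v_i)$.

Averaging over $j$ and using (3) gives $\max_Sv'\le\max_Sv+O(\nu)$. The minimum is handled symmetrically. The total growth of the diameter is thus $O(K\nu)<\theta$. □

Hence $D=O(\theta)$ throughout, which closes the induction on admissibility.

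### C.5 Completing the Proof of Theorem 2

Fix a surviving $i\in V$ and write $v=v_i$. By (9), $y_i\ge\hat\delta-1-2\theta$ up to and including the first iterate with $\delta_k\le\hat\delta-2\eta$.

For $j\in S$, put $\Gamma_j=[T_1+I](z_{ij},z'_{ij})+2\delta(z'_{ij}-z_{ij})$. Then (3) says

$$2\delta(v'-v)=\operatorname{avg}_{j\in S}\Gamma_j+O(\nu).\tag{10}$$

Since $g\ge0$ on $[0,b-\delta]$, (8) also gives

$$y_i\ge u\ \Longrightarrow\ y_i'\ge u-O(D+m)\qquad(0\le u\le b-\delta).\tag{11}$$

Consider a step with $\delta\le\hat\delta+2\eta$ and $\hat\delta-1-5\theta\le y_i\le2\hat\delta+1$. All heights on $S$ are at least $-4\theta$, so $z_{ij}+\delta\le b$. Call $j\in S$ *low* if $y_j\le\hat\delta-1+\theta$. By Lemmas C.2–C.5, only nodes of $C$ can fail to be low, and only while $\delta>\hat\delta-2\eta$. We have two estimates.

**(a)** If $j$ is low, then (8) and (11) give $z'_{ij}\ge-O(\theta)$. By (6), $\Gamma_j\ge-O(p)$. If moreover $y_i\ge2\hat\delta-5\theta$, then $z_{ij}\ge\hat\delta+1-6\theta>\delta+\sigma$, because $\sigma<1$. In that case $I=0$ and $\Gamma_j\ge0$.

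**(b)** If $j$ is not low, then $M_1(y_j)=y_j$ by Lemma C.4(2), so $z'_{ij}-z_{ij}\ge-O(m)$. Since $w_1\le2\delta$, we get $\Gamma_j\ge g(z_{ij})-O(m)$. This is $\Omega(\theta)$ when $|z_{ij}+1|\le\delta-\theta/2$. If $z_{ij}\ge0$, then (6) also gives $\Gamma_j\ge-O(p)$.

**Fast decay: $1-c>\xi_3$.** Put $\Lambda=\hat\delta-1-3\theta$. At the first iterate with $\delta\le\hat\delta-2\eta$ we have $v\ge\Lambda$, and from then on all of $S$ is low.

If $v>\Lambda+1$, then $v'\ge\Lambda$ by (11). If $\Lambda-\theta\le v\le\Lambda+1$, then $v'\ge v-O(p+\nu)$ by (a) and (10). Here $Kp=O(p_0/\xi_3)\ll\theta$. So $v\ge\Lambda-\theta$ for the rest of the run.

**Slow decay: $1-c\le\xi_3$.** Put $\Lambda=2\hat\delta-3\theta$. There are three stages, and the run may end during any of them.

*Before the fall: $\hat\delta+\eta\le\delta\le\hat\delta+2\eta$.* By Lemma C.4, the heights on $C$ lie in $[\hat\delta+1,\hat\delta+1+\theta]$. If $v\le\Lambda+\theta$, then with (9) we get $-1-2\theta\le z_{ij}+1\le\delta-\theta$ for all $j\in C$. So (a), (b) and (10) give

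$$v'-v\ge\Omega(\theta m_C)-O(p+\varepsilon)=\Omega(\theta m_C).$$

If $v>\Lambda+\theta$, then $v'\ge\Lambda$ by (11). This stage takes $\Omega(\eta/\xi_3)$ iterations, so it ends with $v\ge\Lambda$.

*During the fall: $\hat\delta-2\eta<\delta<\hat\delta+\eta$.* Again $v>\Lambda+\theta$ implies $v'\ge\Lambda$. Suppose $|v-\Lambda|\le\theta$.

- Low nodes have $\Gamma_j\ge0$ by (a).
- Nodes with $y_j\ge\hat\delta+1-\theta$ have $0\le z_{ij}+1\le\delta-\theta/2$, so $\Gamma_j\ge0$ by (b).
- The remaining nodes have heights in $J$, and $\Gamma_j\ge-O(p)$ by (b).

By Lemma C.4(4), the decreases of $\min(v,\Lambda)$ during this stage total at most $O(pN_\theta/m+K\varepsilon)<\theta/2$.

*After the fall: $\delta\le\hat\delta-2\eta$.* All of $S$ is low. If $v>\Lambda+1$, then $v'\ge\Lambda$. If $\Lambda-\theta\le v\le\Lambda+1$, then $v'\ge v-O(\varepsilon)$ by (a) and (10). Since $K\varepsilon\le n^{-0.01}$, we keep $v\ge\Lambda-\theta$ to the end.

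In both cases, every iterate satisfies

$$y_i\ge\hat\delta-1-5\theta=\frac{4b}{45}+\frac23-5\theta>\frac b{12}.$$

Some node of $A$ has height at most $0$. The iterate therefore has diameter greater than $b/12$, and $\operatorname{err}(\mathbf x^{(k)})\ge b/24$. □
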